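# AN EXACT CRITERION FOR THE CONVERGENCE OF STOCHASTIC APPROXIMATION PROCEDURES UNDER SLOWLY SWITCHING MARKOV NOISE

Claude

*Autonomous unpublished manuscript*

The continuous Robbins–Monro procedure is studied when the measurements contain white noise and an internal perturbation that vanishes at the root and switches at random between a stabilizing and a destabilizing regime. Kats /1, Theorem 2.1/ proved convergence with probability 1 for a monotone square-integrable gain $a(t)$, provided that the intensity of leaving the good regime stays below one constant and the intensity of returning stays above another. Here these bounds are $q_1k(t)$ and $q_2k(t)$, where $k(t)$ may tend to zero as fast as the gain. We assume that neither $a/k$ nor the product of $k$ and the white-noise level increases. We then obtain an integral test that is necessary and sufficient for the convergence of all systems obeying given Liapunov bounds. For a constant noise level and constant $k$, the test replaces square integrability by $a(t)\ln t\to0$. For a constant noise level and $k=a$, it becomes $\int a^{1+\theta/2}dt<\infty$ with an explicit exponent $\theta$. In the latter case we also find the exact worst-case rate of convergence for the gains $(1+t)^{-\rho}$, $0<\rho<1$.

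The convergence theory developed since /1/ removes Markov noise by averaging, in the manner of /2/. This is done in continuous time in /3/, and in discrete time under weak ergodicity assumptions in /4,5/. All the gains $n^{-\rho}$, $0<\rho<1$, are admitted in /6/, and rates and concentration bounds are given in /7,8/. These papers allow kinds of noise not treated here, but their convergence conditions are only sufficient, and the noise must mix quickly compared with the motion of the procedure. Switching on the time scale of the gain appears in /9,10/, where tracking errors and limits in distribution are studied. Exact conditions for convergence with probability 1 under fading white noise are known in the absence of switching /11,12/. We know of no earlier criterion that covers both fast switching and switching too slow to be averaged.

Several ideas are borrowed. Liapunov functions with a regime-dependent factor are used in /1/, and the Perron vector serves as such a factor in /13,14/. The exponent $\theta$ is the tail index of a stationary linear diffusion with switching /13,15/. The use of excursions follows /11/, and the estimate of cycle maxima is of the Cramér–Lundberg type /16/. The main new device is the function (2.11), which gives a supermartingale at the critical exponent itself, uniformly in the ratio $a/k$.

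**1. Statement of the problem.** The root $x=0$ of the equation $f(x)=0$, $x\in R^n$, is sought by the procedure

$$dx=a(t)\,[(f(x)+g(t,x,\eta))\,dt+\sigma(t,x)\,d\xi],\qquad x(0)=x_0 \tag{1.1}$$

Here $\xi$ is a standard Wiener process with respect to a filtration satisfying the usual conditions, and the perturbation $\eta(t)$ is adapted. A continuous adapted solution on $[0,\infty)$ is presupposed.

As in /1/, the states of $\eta$ are divided into a set $S$ of small perturbations and its complement $V$. Put $s(t)=0$ for $\eta(t)\in S$ and $s(t)=1$ for $\eta(t)\in V$. The process $s$ is right-continuous and has finitely many jumps on bounded intervals. Its transition intensities $\mu_1,\mu_2$ are nonnegative, progressively measurable, locally integrable processes for which

$$s(t)-\int_0^t[(1-s)\mu_1-s\mu_2]\,dt'$$

is a local martingale. If $\eta$ is a purely discontinuous Markov process with jump kernel $q(\cdot,\cdot)$, then $\mu_1=q(\eta,V)$ and $\mu_2=q(\eta,S)$. In general the intensities may also depend on $x$ and on the past.

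The problem is to describe all combinations of gain, noise level and intensity bounds that guarantee $x(t)\to0$ with probability 1.

**2. Convergence criterion under perturbations with variable switching intensities.** Fix positive numbers $\gamma,b,q_1,q_2$ and positive continuous functions $a(t),k(t),\kappa(t)$. Write $\lambda_0=-\gamma$, $\lambda_1=b$, and consider the following conditions.

1°. For some $v\in C^2(R^n)$ and positive constants $c_i$,

$$c_1\|x\|^2\le v\le c_2\|x\|^2,\qquad \|\partial v/\partial x\|\le c_4\|x\|,\qquad \|\partial^2v/\partial x^2\|\le c_5$$

$$(\partial v/\partial x)'(f(x)+g(t,x,\eta))\le2\lambda_s v(x)$$

2°. For some constant $K$, $\ \|\sigma\sigma'\|\le K\kappa(t)(1+\|x\|^2)$.

3°. The intensities satisfy $\mu_1\le q_1k(t)$ and $\mu_2\ge q_2k(t)$.

4°. The functions $\beta=a/k$ and $\nu=k\kappa$ are nonincreasing.

A system (1.1) satisfying 1°–3° is called *admissible*. Its dimension, initial state and constants $c_i,K$ are arbitrary. One example is the scalar linear system

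$$dx=a(t)\,[\lambda_{s}x\,dt+\sqrt{\kappa(t)}\,d\xi] \tag{2.1}$$

in which $s$ is a Markov chain independent of $\xi$, with intensities exactly $q_1k(t)$ and $q_2k(t)$. Put

$$\theta=\frac{q_2}{b}-\frac{q_1}{\gamma}$$

**Theorem 2.1.** *Under condition 4°, $x(t)\to0$ with probability 1 for every admissible system if and only if*

$$\theta>0,\qquad\int_0^\infty a(t)\,dt=\infty \tag{2.2}$$

*and*

$$\int_0^\infty k(t)\left(1+\frac{\varepsilon}{k(t)\kappa(t)}\right)^{-\theta k(t)/(2a(t))}dt<\infty\quad\text{for every }\varepsilon>0 \tag{2.3}$$

*If (2.2) holds and (2.3) fails, then $\limsup|x(t)|>0$ with probability 1 for system (2.1). If in addition $\inf a/k>0$, this upper limit is infinite.*

**Proof.** If $\int a\,dt<\infty$, the admissible system $\dot x=a\lambda_sx$, $x_0\ne0$, does not converge to zero. We therefore assume $\int a\,dt=\infty$. Since $a\le\beta(0)k$, the new time $u=\int_0^tk\,dt'$ runs over $[0,\infty)$. Throughout the proof all functions are regarded as functions of $u$.

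In this time the intensity bounds are $q_1,q_2$, and $\int\beta\,du=\infty$. Condition (2.3) becomes

$$\int_0^\infty(1+\varepsilon/\nu)^{-\theta/(2\beta)}\,du<\infty\quad\text{for every }\varepsilon>0 \tag{2.4}$$

The integrand is nonincreasing, so the integral may be replaced by a sum over any arithmetic progression.

We write $LX\le A$ if $X-\int A\,du$ is the sum of a local martingale and a nonincreasing process. Itô's formula and conditions 1°, 2° give, for $v=v(x(u))$,

$$Lv\le2\beta\lambda_sv+C\beta^2\nu(1+v),\qquad d\langle v\rangle\le C\beta^2\nu\,v(1+v)\,du \tag{2.5}$$

Here and below $C$ and $c$ denote positive constants whose values may change.

*Liapunov functions.* Let $\theta>0$. Denote by $\Lambda(\zeta)$ the larger eigenvalue of the matrix

$$\begin{pmatrix}-q_1-\gamma\zeta&q_1\\ q_2&-q_2+b\zeta\end{pmatrix}$$

and by $(h_0,h_1)=(1,h(\zeta))$ its eigenvector. Thus

$$\zeta\lambda_sh_s+(h-1)[(1-s)q_1-sq_2]=\Lambda h_s,\qquad s=0,1 \tag{2.6}$$

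$$2\Lambda=(b-\gamma)\zeta-q_1-q_2+\big[((b+\gamma)\zeta+q_1-q_2)^2+4q_1q_2\big]^{1/2}$$

Since $\Lambda'>-\gamma$, the function $h=1+(\Lambda+\gamma\zeta)/q_1$ is increasing, with $h(0)=1$. Put $h_*=h(\theta)>1$.

The determinant of the matrix is $b\gamma\zeta(\theta-\zeta)$. On $[0,\theta]$ the trace is negative, so the smaller eigenvalue is negative and bounded. Hence $\Lambda(\theta)=0$, and for some $c_0>0$

$$\Lambda(\zeta)\le-c_0\zeta(1-\zeta/\theta),\qquad0\le\zeta\le\theta \tag{2.7}$$

Take a number $\theta_0\in(0,\theta]$, to be chosen later, and set

$$\delta(u)=(\theta_0+\beta)\nu,\qquad R^2=v+\delta,\qquad\Phi_r=R^rh_s(r\beta)$$

Here $r>0$ is a constant, and we consider only times at which $r\beta\le\theta_0$. The function $\delta$ is nonincreasing, so (2.5) yields

$$LR^r\le R^r\left[r\beta\lambda_s\frac{v}{R^2}+Cr(r+1)\beta^2\nu\,\frac{1+v}{R^2}\right]$$

In this bound $(r+1)\beta\nu\le\delta$, $\ (1+v)/R^2\le1+R^{-2}$, and $\lambda_sv/R^2\le\lambda_s+\gamma\delta/R^2$. Next, $h(r\beta(u))$ is nonincreasing and at least 1. By 3°,

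$$Lh_s(r\beta)\le(h(r\beta)-1)[(1-s)q_1-sq_2]$$

The process $R^r$ is continuous and $h_s(r\beta)$ has locally finite variation, so their covariation is zero. The product rule, (2.6) and (2.7) now give

$$L\Phi_r\le r\beta\,\Phi_r\left[-c_0\left(1-\frac{r\beta}{\theta}\right)+C_0\delta\,(1+R^{-2})\right] \tag{2.8}$$

The constant $C_0\ge c_0$ does not depend on $r$ or $\theta_0$. We fix

$$D=16C_0h_*/c_0,\qquad M=8C_0/c_0,\qquad M_1=Me^D$$

*Sufficiency.* Assume (2.2) and (2.4), and fix $0<\varepsilon<1$. We claim that $\theta_0$ can be chosen so that

$$M_1\delta(u)<\varepsilon^2\ \text{ for large }u,\qquad\sum_n\left(\frac{M_1\delta(n)}{\varepsilon^2}\right)^{\theta_0/(2\beta(n))}<\infty \tag{2.9}$$

If $\nu\to0$, take $\theta_0=\theta$. With $\varepsilon'=\varepsilon^2/(2M_1(\theta+\beta(0)))$ we have, for large $u$,

$$M_1\delta/\varepsilon^2\le\nu/(2\varepsilon')\le(1+\varepsilon'/\nu)^{-1}$$

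and (2.9) follows from (2.4).

If $\nu\to\nu_\infty>0$, then (2.4) forces $\beta\to0$. Take $\theta_0$ so small that $2M_1\theta_0\nu(0)\le\varepsilon^2/e$. The late terms of the series are then at most $\exp(-\theta_0/(2\beta(n)))$. They are summable by (2.4), applied with an $\varepsilon'$ for which $\theta\ln(1+\varepsilon'/\nu_\infty)\le\theta_0$. This proves the claim.

We say that the process is in the *inner zone* at time $u$ if

$$R^2\le M\delta(u) \tag{2.10}$$

Fix a large integer $n$ and put

$$p=\theta_0/\beta(n),\qquad J=\lceil p/2\rceil,\qquad d=p/(2J)\le1,\qquad r_j=p-jd$$

For $u\ge n$ define

$$U=\sum_{j=0}^JU_j,\qquad U_j=\frac{(DJ)^j}{j!}\,\delta^{jd/2}\,\Phi_{r_j} \tag{2.11}$$

With $z=\sqrt\delta/R\le1$ we have $U_j=(DJ)^jz^{jd}R^ph_s(r_j\beta)/j!$. Since $J\le p/2+1$,

$$R^p\le U\le h_*e^D(e^DR^2)^{p/2} \tag{2.12}$$

For $u\ge n$ we have $r_j\beta\le\theta_0(1-j/(2J))$. Hence, while $R\le1$, inequality (2.8) and the monotonicity of $\delta$ give

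$$LU_j\le r_j\beta\,U_j\left[-\frac{c_0j}{2J}+2C_0z^2\right]$$

For $j<J$ we have $r_j\le2r_{j+1}$ and

$$z^2U_j\le z^dU_j\le\frac{h_*(j+1)}{DJ}\,U_{j+1}$$

By the choice of $D$,

$$2C_0z^2r_jU_j\le\frac{c_0(j+1)}{4J}\,r_{j+1}U_{j+1}$$

So the positive part of each term is absorbed by half of the negative part of the next one. Summing, we obtain

$$LU\le r_J\beta\,U_J\,[-c_0/4+2C_0z^2],\qquad R\le1 \tag{2.13}$$

Outside the inner zone the right-hand side is nonpositive. Inside it, (2.12) and (2.13) give

$$U\le B_n:=h_*e^D(M_1\delta(n))^{p/2},\qquad LU\le2C_0\theta B_n$$

Let $\tau_n$ be the first time in $[n,n+1]$ at which the process is in the inner zone, and let $\tau_n'$ be the first such time in $[n+1,\infty)$. Each is infinite if there is no such time. Let $A_n$ be the event that $\tau_n<\infty$ and $R$ reaches $\varepsilon$ between $\tau_n$ and $\tau'_n$. Start the process

$$U+2C_0\theta B_n\max(n+1-u,0)$$

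at $\tau_n$, and stop it at $\tau_n'$ or when $R=\varepsilon$, whichever comes first. It is a nonnegative supermartingale with initial value at most $(1+2C_0\theta)B_n$. On $A_n$ it reaches a value of at least $\varepsilon^p$. Therefore

$$P(A_n)\le C\,(M_1\delta(n)/\varepsilon^2)^{p/2} \tag{2.14}$$

By (2.9) and the Borel–Cantelli lemma, only finitely many $A_n$ occur.

Suppose that the inner zone is visited at arbitrarily late times. Then, for every $n_0$, the intervals $[\tau_n,\tau_n']$ with $n\ge n_0$ and $\tau_n<\infty$ cover a half-line. Hence $R<\varepsilon$ from some time on.

It remains to consider the event that the zone is never visited after a large integer time $n$. Take $r=\theta_0/(2\beta(n))$. Outside the zone $z^2<1/M$, and (2.9) gives $\delta<1/M$. Thus (2.8) gives $L\Phi_r\le-c_0r\beta\Phi_r/4$ there, with no restriction on the size of $R$. The process

$$\Phi_r\exp\Big(\frac{c_0r}{4}\int_n^u\beta\,du'\Big)$$

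stopped on entering the zone, is a nonnegative local supermartingale, so its paths are bounded. Since $\int\beta\,du=\infty$, we get $R\to0$ on the event in question.

In both cases $\limsup R\le\varepsilon$. As $c_1\|x\|^2\le R^2$ and $\varepsilon$ is arbitrary, sufficiency is proved.

*Necessity.* Let $s$ be the chain of system (2.1). In the time $u$ it is homogeneous. Put $m=b\gamma\theta/(q_1+q_2)$ and $\chi=(b+\gamma)/(q_1+q_2)$. A direct check shows that

$$N(u)=\int_0^u\lambda_s\,du'+mu+\chi s(u) \tag{2.15}$$

is a martingale.

Suppose first that $\theta\le0$, and take $\sigma=0$, $x_0=1$. Then

$$\ln x=\int\beta\,dN-m\int\beta\,du-\chi\int\beta\,ds$$

The second term is nonnegative, and the third is bounded because $\beta$ is monotone. The first is a martingale with bounded jumps, so with probability 1 it does not tend to $-\infty$. Thus $x$ does not converge to zero.

Now let $\theta>0$, and let the integral (2.4) diverge for $\varepsilon=\varepsilon_0$. System (2.1) takes the form

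$$dx=\beta\,(\lambda_sx\,du+\sqrt\nu\,dw)$$

where $w$ is a Wiener process independent of $s$.

We cut the path of $s$ into cycles. Let $T_1$ be the first time at which $s=1$. Given $T_j$, put $y_j(u)=\int_{T_j}^u\lambda_s\,du'$. Let $T_j'>T_j$ be the first return of $y_j$ to zero, and let $T_{j+1}$ be the next time at which $s=1$. Optional stopping in (2.15) gives $E(T'_j-T_j)\le\chi/m$. The cycles are therefore independent and identically distributed, with a finite mean length $\ell$. With probability 1, $T_{j+1}\le2\ell j$ for all large $j$.

Let $H_j$ be the maximum of $y_j$ on $[T_j,T_j']$. Since $\Lambda(\theta)=0$, the process $e^{\theta y_j}h_s(\theta)$ is a martingale. It starts at $h_*$, and it equals 1 at $T_j'$, where $s=0$. Stopping it at $T_j'$ or when $y_j$ reaches $l>0$ gives $h_*\le h_*e^{\theta l}P\{H_j\ge l\}+1$. Hence

$$P\{H_j\ge l\}\ge(1-1/h_*)\,e^{-\theta l} \tag{2.16}$$

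Put

$$\varepsilon_1=\varepsilon_0/2,\qquad\beta_j=\beta(2\ell j),\qquad\nu_j=\nu(2\ell j),\qquad l_j=\frac{\ln(1+\varepsilon_1/\nu_j)}{2\beta_j}$$

Consider a large $j$ with $H_j\ge l_j$. Let $T_j''$ be the first time at which $y_j=l_j$, and put $Z(u)=\int_{T_j}^u\beta\lambda_s\,du'$. Since $y_j\ge0$ up to $T_j''$ and $\beta$ is nonincreasing, integration by parts gives $Z(T_j'')\ge\beta_jl_j$.

Condition on the whole path of $s$ and on $w$ up to $T_j$. Then $x(T_j'')$ is Gaussian. Using $dZ\le b\beta\,du$, we bound its variance from below:

$$\int_{T_j}^{T_j''}\beta^2\nu\,e^{2(Z(T_j'')-Z(u))}du\ \ge\ \frac{\beta_j\nu_j}{2b}\big(e^{2Z(T_j'')}-1\big)\ \ge\ \frac{\beta_j\varepsilon_1}{2b} \tag{2.17}$$

A standard normal variable exceeds $y\ge0$ with probability at least $ce^{-y^2}$. So, whatever the conditional mean, the conditional probability that $|x(T_j'')|\ge\varepsilon$ is at least

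$$g_j=c\exp\big(-2b\varepsilon^2/(\varepsilon_1\beta_j)\big)$$

Choose $\varepsilon>0$ so small that

$$\frac{2b\varepsilon^2}{\varepsilon_1}\le\frac\theta2\ln\frac{\nu(0)+\varepsilon_0}{\nu(0)+\varepsilon_1}$$

The ratio $(\nu+\varepsilon_0)/(\nu+\varepsilon_1)$ decreases in $\nu$. Hence (2.16) gives

$$g_jP\{H_j\ge l_j\}\ge c\,(1+\varepsilon_0/\nu_j)^{-\theta/(2\beta_j)}$$

and the sum of these numbers diverges. The variables $g_j1\{H_j\ge l_j\}$ are independent, nonnegative and uniformly bounded, so their sum is infinite with probability 1. Lévy's conditional Borel–Cantelli lemma, applied for a fixed path of $s$, shows that $|x(T_j'')|\ge\varepsilon$ infinitely often.

If $\inf\beta>0$, the numbers $g_j$ are bounded away from zero for every $\varepsilon$. The same conclusion then holds for arbitrarily large $\varepsilon$. The theorem is proved.

**Note 2.1.** Theorem 2.1 of /1/ is contained in the case $k=\kappa=1$. In that paper $(\partial v/\partial x)'f\le-c_3\|x\|^2$ and $\|g\|\le\varphi(\eta)\|x\|$, with $c_4\varphi\le c_3-\gamma_0$ on $S$ for some $\gamma_0>0$. Condition 1° then holds with $\gamma=\gamma_0/(2c_2)$ and any positive $b\ge(c_4\sup\varphi-c_3)/(2c_1)$.

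The requirement $\theta>0$ reads $q_1b<q_2\gamma$, which for a scalar system with two states is condition (2.17) of /1/. Condition (2.3) says that $\int e^{-c/a}dt<\infty$ for all $c>0$. For nonincreasing $a$ this is equivalent to $a(t)\ln t\to0$, the condition familiar from systems without switching /11/. It is much weaker than $\int a^2dt<\infty$.

**Note 2.2.** The integrand in (2.3) measures how often a run of large perturbations amplifies the white-noise error to a fixed size. For example, let $a$ be constant, $k=1$ and $\theta>0$, and let $\kappa$ decrease. The criterion is then $\int\kappa^{\theta/(2a)}dt<\infty$, whereas without switching $\kappa(t)\ln t\to0$ is enough /11/.

**Note 2.3.** The two conditions $a\ln t\to0$ and $a/k\to0$ together do not guarantee convergence. Let $\theta>0$ and $\kappa=1$, and for a large $t_1$ take

$$a=\frac1{\ln^2(t+t_1)},\qquad k=\frac{k_0}{\ln(t+t_1)\,\ln\ln(t+t_1)}$$

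The integrand in (2.3) equals

$$k\exp\left[-\frac{\theta k_0}{2}\,\ln t\left(1+\frac{\ln\ln\ln t+O(1)}{\ln\ln t}\right)\right]$$

All admissible systems therefore converge exactly when $\theta k_0\ge2$.

**3. Convergence and its rate when the switching is as slow as the gain.** Let $\kappa=1$ and $k=a$, where $a$ is nonincreasing. By Theorem 2.1, all admissible systems converge if and only if

$$\theta>0,\qquad\int_0^\infty a(t)\,dt=\infty,\qquad\int_0^\infty a(t)^{1+\theta/2}\,dt<\infty \tag{3.1}$$

In particular, the classical conditions $\int a\,dt=\infty$, $\int a^2dt<\infty$ suffice for all such gains exactly when $\theta\ge2$.

No averaging takes place here. The chain of system (2.1) stays in $V$ throughout infinitely many intervals on which $\int a\,dt=1$, so the hypothesis underlying the method of /2,5/ is violated. Mean-square estimates also fail when $0<\theta<2$. In that case $\Lambda(2)>0$, and for system (2.1) with $x_0\ne0$ the second moment is at least $c\exp(\Lambda(2)\int_0^ta\,dt')$. It tends to infinity even when the trajectories converge.

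**Theorem 3.1.** *Let $\theta>0$, $\kappa=1$ and $k=a=(1+t)^{-\rho}$ with $0<\rho<1$. Let $\psi$ be a positive, continuously differentiable, nonincreasing function such that $|\dot\psi|\le C\psi/(1+t)$ and $a/\psi^2$ is nonincreasing. If*

$$\int_0^\infty a^{1+\theta/2}\,\psi^{-\theta}\,dt<\infty \tag{3.2}$$

*then $x(t)/\psi(t)\to0$ with probability 1 for every admissible system. If the integral diverges, there is an admissible scalar linear system for which $\limsup|x(t)|/\psi(t)=\infty$ with probability 1.*

**Proof.** Here $\beta=1$ and $u$ is of order $t^{1-\rho}$. Put $\tilde v=v/\psi^2$ and $\tilde\nu=a/\psi^2$. Condition (3.2) means that $\int\tilde\nu^{\theta/2}du<\infty$, and in particular that $\tilde\nu\to0$.

For large $u$ we have $|\dot\psi|/(a\psi)\le C/u$. Hence, for $u\ge n$, the process $\tilde v$ satisfies (2.5) with $\tilde\nu$ in place of $\nu$ and with $\gamma-C/n$, $b+C/n$ in place of $\gamma,b$. The corresponding exponent is $\theta_n=\theta-O(1/n)\le\theta$.

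The sufficiency proof used system (1.1) only through (2.5) and 3°. Repeat it with $\delta=(\theta+1)\tilde\nu$, taking $p=\theta_n$ at the $n$th step and $r=\theta_n/2$ in its last part. By continuity, $c_0$, $C_0$ and the upper bound $h_*$ can be chosen the same for all large $n$. Thus the inner zone does not depend on $n$. Estimate (2.14) becomes

$$P(A_n)\le C_\varepsilon\,\tilde\nu(n)^{\theta_n/2}\le C'_\varepsilon\,\tilde\nu(n)^{\theta/2}$$

The last step holds because $\tilde\nu\ge a/\psi(0)^2$ is bounded below by a power of $1/n$. These probabilities are summable, and we conclude as before that $\tilde v\to0$.

If (3.2) fails, then so does (2.3) with $\kappa=\psi^{-2}$. By Theorem 2.1, the solution $\tilde x$ of (2.1) with this $\kappa$ is unbounded with probability 1. The process $x=\psi\tilde x$ satisfies

$$dx=a\,[(\lambda_s+\dot\psi/(a\psi))\,x\,dt+d\xi]$$

Since $\dot\psi\le0$, this system is admissible with $\kappa=1$. The theorem is proved.

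**Note 3.1.** Suppose that

$$e_*=\frac\rho2-\frac{1-\rho}{\theta}>0$$

which is the last condition in (3.1) for this gain. Theorem 3.1 shows that, for $c\ge0$, the estimate $x(t)=o(t^{-e_*}\ln^ct)$ holds with probability 1 for all admissible systems exactly when $c\theta>1$.

**Note 3.2.** The case of power functions can be settled completely. Let $\theta>0$, $\kappa=1$, $a=(1+t)^{-\rho}$ with $0<\rho\le1$, and $k=(1+t)^{-\alpha}$ with $\alpha\ge0$. By Theorem 2.1, convergence of all admissible systems holds for $\alpha<\rho$. For $\alpha=\rho$ it holds exactly when $\rho>2/(2+\theta)$.

For $\alpha>\rho$ condition 4° is violated, but failure can be checked directly. If $\alpha>1$, a chain started in $V$ stays there forever with positive probability, and $\dot x=a\lambda_sx$ does not converge to zero. If $\rho<\alpha\le1$, the chain enters $V$ infinitely often. A stay beginning at time $t$ lasts beyond $t'=t+(1+t)^\alpha$ with conditional probability at least $e^{-q_2}$, so infinitely many stays are this long. For system (2.1), the computation in (2.17) bounds the conditional variance of $x(t')$ from below by

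$$\frac{a(t')}{2b}\left[\exp\big(c\,t^{\alpha-\rho}\big)-1\right]$$

This tends to infinity, so $x$ does not converge to zero.

**4. Convergence under a finite number of regimes.** When more is known about the perturbation, two regimes can be replaced by several. Let $s$ take finitely many values and jump from $i$ to $j$ with intensity exactly $k(t)q_{ij}$, where $Q=(q_{ij})$ is an irreducible generator with stationary law $\pi$. This assumption replaces 3°. Condition 1° is imposed with real numbers $\lambda_i$, and we assume

$$b:=\max_i\lambda_i>0,\qquad\sum_i\pi_i\lambda_i<0$$

Let $\Lambda(\zeta)$ be the Perron eigenvalue of $Q+\zeta\,\mathrm{diag}(\lambda_i)$. As is well known, it is smooth and convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\sum\pi_i\lambda_i$. It tends to infinity, since $\Lambda(\zeta)\ge q_{ii}+\zeta\lambda_i$ for every $i$. It therefore has a unique positive zero, which we again denote by $\theta$.

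**Theorem 4.1.** *Under condition 4°, all systems of this class converge to zero with probability 1 if and only if $\int a\,dt=\infty$ and (2.3) holds with this $\theta$.*

**Proof.** Convexity gives (2.7). Choose a smooth positive eigenvector $(h_i(\zeta))$ and multiply it by $Ce^{C\zeta}$, with $C$ so large that all its coordinates are increasing and at least 1 on $[0,\theta]$. Let $h_*$ be their maximum on this interval, and put $\gamma=-\min\lambda_i$. The eigenvector equation takes the place of (2.6) and yields (2.8). The sufficiency proof is then unchanged.

For necessity, start the cycles in a state $i_0$ with $\lambda_{i_0}=b$. In (2.15) put $m=-\sum\pi_i\lambda_i$, and replace $\chi s$ by $\chi_s$, where $\sum_jq_{ij}\chi_j=-\lambda_i-m$. The cycles again have finite mean length.

Choose $l_0$ with $e^{\theta l_0}\ge2h_*$. With positive probability the chain stays in $i_0$ until $y_j=l_0$. Optional stopping of $e^{\theta y_j}h_s(\theta)$ from that moment shows that the conditional probability $P_l$ of reaching a level $l\ge l_0$ before zero satisfies $2h_*\le h_*e^{\theta l}P_l+h_*$. Hence $P\{H_j\ge l\}\ge ce^{-\theta l}$ for all $l>0$. This replaces (2.16), and the rest of the proof is the same.

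We close with the limits of these results. Necessity refers to the class of admissible systems and to its linear representative, since an individual nonlinear system may converge under weaker conditions. No general criterion is claimed when $a/k$ increases or when the two intensity bounds are not proportional. The discrete procedure and the additive Markov noise of /1, Section 3/ are not treated.
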